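# Local Recalibration by Laplacian Kernel Smoothing: Worst-Case Bias and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's confidence should match its accuracy on groups of similar inputs. Luo et al. (2022) measure this with the local calibration error (LCE), and they reduce it with a kernel smoother called LoRe. We study how well LoRe can do when an oracle chooses its bandwidth. We use their Laplacian kernel, with features in $[0,1]^d$ and one bandwidth shared by all inputs. The error is a relaxation of the maximum LCE that forgives small changes to the predictions. We prove that with $n$ samples the worst-case error is
$$\min\Big\{1,\sqrt{(5/4)^d/\log n}\Big\},$$
up to factors polynomial in $d$. For $\epsilon$ below an inverse polynomial in $d$, the sample complexity is therefore $\exp\big(d^{\pm O(1)}(5/4)^d/\epsilon^2\big)$. This is exponential in $1/\epsilon^2$ on the line and doubly exponential in the dimension. Averaging over hard cells reaches the same error with $(10/\epsilon)^{d+2}$ samples. The lower bound comes from a distribution, depending on $n$, on which LoRe is overconfident on average at every bandwidth between $n^{-3}$ and $1$.

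## 1 Introduction

A confidence score is useful only if it can be trusted for the case at hand. A diagnostic model may be calibrated over a whole hospital and still be overconfident on one kind of patient. Luo et al. (2022) address this with the local calibration error (LCE), which compares confidence and accuracy in a soft neighborhood of each input. Their recalibration method, LoRe, replaces each confidence by the kernel-weighted accuracy of nearby samples.

Luo et al. prove that the LCE can be *estimated* from polynomially many samples. Their evidence that LoRe *reduces* it is experimental. One might expect a guarantee to follow easily, because LoRe is a soft version of histogram binning, and histogram binning is calibrated on every distribution.

In this work, we show that soft neighborhoods behave very differently from hard ones. Averaging over a partition preserves the mean accuracy. Kernel averaging does not, because some inputs have more influence on their neighbors than their probability warrants. We arrange for the influential inputs to be slightly more accurate than the rest, at all scales at once. No bandwidth then avoids the resulting bias.

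We make three contributions, all for the Laplacian kernel on $[0,1]^d$. (1) We construct a classifier with no global calibration error for which LoRe's output is far from locally calibrated at every bandwidth, and globally miscalibrated at every bandwidth up to $1$. (2) We show that a random bandwidth matches this bound on the distance to local calibration, up to factors polynomial in $d$. (3) We deduce that LoRe's worst-case sample complexity for this distance is exponentially larger than that of hard cells.

## 2 Background and Related Work

### 2.1 Global and Local Calibration Metrics

An *instance* consists of a distribution of $(X,Y)$, a classifier $f$ with confidence $\hat p$, and a feature map $\phi:\mathcal X\to[0,1]^d$. Let $A=\mathbb 1[f(X)=Y]$ and $\eta(x)=\mathbb E[A\mid X=x]$.

Following Luo et al., we use 15 equal-width confidence bins, write $B(c)$ for the bin containing $c$, and use the Laplacian kernel. We index the kernel by the inverse bandwidth $t=1/\gamma$:
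$$k_t(x,x')=e^{-t\|\phi(x)-\phi(x')\|},\qquad \|z\|=|z|/d,\qquad |z|=\textstyle\sum_i|z_i|.$$
For $q:\mathcal X\to[0,1]$, the population expected calibration error and maximum LCE are
$$\mathrm{ECE}(q)=\sum_B\big|\mathbb E\big[(q(X)-A)\,\mathbb 1[q(X)\in B]\big]\big|,$$
$$\mathrm{MLCE}(q)=\sup_x\frac{\big|\mathbb E\big[(q(X)-A)\,k_1(x,X)\,\mathbb 1[q(X)\in B(q(x))]\big]\big|}{\mathbb E\big[k_1(x,X)\,\mathbb 1[q(X)\in B(q(x))]\big]},$$
with $0/0=0$. The metric uses bandwidth $1$, while the recalibration method may use any bandwidth.

### 2.2 Local Recalibration

Given $n$ i.i.d. samples, LoRe outputs
$$\hat q_t(x)=\frac{\sum_{i:\,\hat p(X_i)\in B(\hat p(x))}k_t(x,X_i)A_i}{\sum_{i:\,\hat p(X_i)\in B(\hat p(x))}k_t(x,X_i)},$$
or any value in $[0,1]$ if the sums are empty. The case $t=0$ is histogram binning. When $\hat p$ is constant, $\hat q_t$ is the Nadaraya–Watson estimator.

Several later papers analyze related methods. Barbera et al. (2026) bound a multiclass LCE for predictors that are assumed to be close to kernel estimates. Wang et al. (2026) prove pointwise consistency of a neighbor-based recalibrator under regularity assumptions. Horowitz and Gal (2026) determine when averaging two neighboring predictions helps. We know of no earlier distribution-free rate, upper or lower, for the local calibration of LoRe.

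### 2.3 Lower Bounds for Calibration

The closest impossibility result is due to Gupta et al. (2020). They show that injective transformations of a score cannot be calibrated on all distributions, whereas binning can. Their notion conditions on the exact output, and their theorem does not cover methods that use features. Collina et al. (2026) find the sample complexity of multicalibration over all algorithms, which is polynomial in $1/\epsilon$. Our bound concerns one method, on a task that other methods solve at a polynomial rate for fixed $d$.

### 2.4 Kernel Averages

Local averaging is universally consistent in finite dimension (Stone, 1977; Devroye and Wagner, 1980). The proofs bound the total influence that one point can have. Points of unusually large influence are called *hubs* (Radovanović et al., 2010). In infinite dimension, local averaging can fail at all scales (Preiss, 1979; Cérou and Guyader, 2006), and our construction is a quantitative relative of those examples.

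Our upper bound uses established tools: the comparison of averages with martingales (Jones et al., 1998) and random dyadic grids for general measures (Nazarov et al., 2003).

## 3 The Distance to Local Calibration

### 3.1 A Robust Metric

The MLCE of LoRe can be large for an uninteresting reason. Let $d=1$ and let $\hat p$ be constant. Put mass $n^{-2}$ at $1/2$ with $\eta=0$. Split the rest equally between the point $0$, with $\eta=1$, and the point $1$, with $\eta=0$.

With probability $1-o(1)$, the midpoint is not sampled and receives confidence $1/2+o(1)$ at every bandwidth. If it is alone in the bin $[7/15,8/15)$, its LCE is $1/2+o(1)$. Otherwise an endpoint lies in that bin and has LCE at least $\frac{7-8/e}{15(1+1/e)}-o(1)>0.19$.

To keep one rare input from deciding the outcome, we borrow the idea of a distance to calibration from Błasiok et al. (2023) and define
$$\mathrm{dLCE}(q)=\inf_{q':\mathcal X\to[0,1]}\Big\{\mathbb E|q(X)-q'(X)|+\mathrm{MLCE}(q')\Big\}.$$
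Since $\mathrm{dLCE}\le\mathrm{MLCE}\le1$, a lower bound on the dLCE is the stronger statement.

### 3.2 Hard Cells as a Baseline

The Laplacian kernel barely sees errors that cancel within small cells.

**Lemma 1.** *Let $\mu$ be a finite measure, and let $g$ be bounded with $\mu$-integral zero on each cell of a finite partition. If the cells have feature diameter at most $\delta$, then for every $x$,*
$$\Big|\int k_t(x,\cdot)\,g\,d\mu\Big|\le t\delta\int k_t(x,\cdot)\,|g|\,d\mu .$$

Cut $[0,1]^d$ into $G^d$ equal cubes, where $G=\lfloor n^{1/(d+2)}\rfloor$. Let $\hat h(x)$ be the accuracy of the samples that share the cube and the confidence bin of $x$, or $0$ if there are none.

**Proposition 1.** *On every instance, $\mathbb E\,\mathrm{dLCE}(\hat h)$ and $\mathbb E\,\mathrm{ECE}(\hat h)$ are at most $10\,n^{-1/(d+2)}$.*

Both proofs are in Appendix A.

## 4 Limits of LCE Recalibration

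Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
$$r(n,d)=\min\Big\{1,\sqrt{(5/4)^d/\log n}\Big\}.$$

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. For all $d\ge1$ and $n\ge n_0$, there is an instance with constant $\hat p$ and $\mathrm{ECE}(\hat p)=0$ on which, with probability at least $0.9$, all of the following hold:*

1. $\mathrm{dLCE}(\hat q_t)\ge c\,d^{-6}\,r(n,d)$ *for every $t\ge0$.*
2. $\mathrm{ECE}(\hat q_t)\ge c\,d^{-6}\,r(n,d)$ *for every $t\ge1$.*
3. $\mathbb E[\hat q_t(X)-A]\ge c\,d^{-6}\,r(n,d)$ *for every $1\le t\le n^3$, where the expectation is over a fresh test point.*

The bounds hold for all $t$ simultaneously, so they cover cross-validation and even a choice made with knowledge of the distribution. Part 3 does not depend on the bins used for evaluation. The instance is also favorable for the estimation theorem of Luo et al., since its kernel mass parameter is $\alpha\ge1/e$.

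Part 1 is tight, and attaining the rate requires no oracle.

**Theorem 2.** *Let $n\ge2$ and $H=\max\{1,\lfloor(\log_2n)/(2d)\rfloor\}$. Draw $j$ uniformly from $\{1,\dots,H\}$, independently of the sample. On every instance,*
$$\mathbb E\,\mathrm{dLCE}(\hat q_{2^j})\le C\,d^{3/2}\,r(n,d).$$

Let $N(\epsilon,d)$ be the least $N$ such that $\mathbb E\inf_t\mathrm{dLCE}(\hat q_t)\le\epsilon$ on every instance for all $n\ge N$. Solving the two theorems for $n$ gives the following.

**Corollary 1.** *For $0<\epsilon\le c\,d^{-6}$,*
$$c\,d^{-12}\,\frac{(5/4)^d}{\epsilon^2}\le\log N(\epsilon,d)\le C\,d^{3}\,\frac{(5/4)^d}{\epsilon^2}.$$

The construction is guided by the following picture. At one scale, a hub of probability $p\approx(4/5)^d$ can receive half of the kernel weight of every other point. We nest this configuration inside itself $J$ times, where $J$ is about $\log n$ up to factors polynomial in $d$. At each level, lying in the hub raises the accuracy by about $a$.

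The accuracy is then a martingale with variance about $a^2pJ$, so we can afford $a\approx1/\sqrt{pJ}$. LoRe resolves the levels coarser than its bandwidth and averages correctly over the finer ones. At the level in between, it overweights the hub and overstates the accuracy by about $a$. Further components of the distribution handle the bandwidths that are coarser or finer than all the levels. The full proofs are in Appendices B and C.

## 5 Conclusion

We determined the worst-case distance to local calibration of optimally tuned LoRe, up to constants in each fixed dimension and up to polynomial factors in general. The rate is logarithmic in the sample size, while hard cells achieve a polynomial rate.

The hard distribution depends on $n$, so the result does not contradict LoRe's good performance on benchmarks. We have not optimized the powers of $d$, and our upper bound does not cover the binned ECE. Other kernels, and bandwidths that vary with the input, are left for future work.

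## Appendix A: Proofs of Lemma 1 and Proposition 1

### A.1 Three Elementary Facts

**(P) Perturbation.** Consider a weighted average of numbers in $[0,1]$. If each weight is multiplied by a factor in $[e^{-u},e^u]$, the average changes by at most $u$. Indeed, along the geometric interpolation of the weights, the derivative is the covariance between the values and the logarithms of the factors.

**(S) Sampling.** Let $w:\mathcal X\to[0,1]$, $Z=\mathbb Ew(X)>0$ and $T=\mathbb E[w(X)A]$, with empirical versions $\hat Z$ and $\hat T$. If $\hat q\in[0,1]$ satisfies $\hat q\hat Z=\hat T$, then
$$\mathbb E|\hat q-T/Z|\le2/\sqrt{nZ}.$$
This holds because $\hat qZ-T=\hat q(Z-\hat Z)+(\hat T-T)$, and both $\hat Z$ and $\hat T$ have variance at most $Z/n$.

**(G) A convolution identity.** For $0<s\le1$, let $\sigma_s$ be the $d$-fold product of the measure $s\delta_0+\frac{1-s^2}{2}e^{-s|u|}du$. Then
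$$\int e^{-|x-z|}\,d\sigma_s(z)=e^{-s|x|},\qquad\int e^{-s|z|}\,d\sigma_s(z)=\Big(\frac{s+1/s}2\Big)^d.$$
Both formulas factor over coordinates. In one dimension, the first follows from the identity $(1-\partial^2)e^{-s|u|}=2s\delta_0+(1-s^2)e^{-s|u|}$ and its case $s=1$. The second is a direct integral.

### A.2 The Proofs

*Proof of Lemma 1.* On a cell, let $\kappa$ be the infimum of $k=k_t(x,\cdot)$. Subtracting $\kappa$ from $k$ does not change the integral of $kg$ over the cell. Moreover, $0\le k-\kappa\le(1-e^{-t\delta})k\le t\delta k$ there. Sum over the cells. ∎

*Proof of Proposition 1.* Let $h$ be the population accuracy in each of the at most $15G^d$ cells. Lemma 1 with $g=(h-\eta)\mathbb 1[h\in B]$ gives $\mathrm{MLCE}(h)\le1/G\le2n^{-1/(d+2)}$. By (S) and Cauchy–Schwarz,
$$\mathbb E|\hat h-h|\le2\sqrt{15G^d/n}\le8n^{-1/(d+2)}.$$
This bounds the dLCE. The level sets of $\hat h$ are unions of cells, so also $\mathrm{ECE}(\hat h)\le\mathbb E_X|\hat h-h|$. ∎

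## Appendix B: Proof of Theorem 1

For a probability measure $\nu$ and a kernel $k$, write
$$Z(x)=\int k(x,y)\,d\nu(y),\qquad Kg(x)=\frac1{Z(x)}\int k(x,y)g(y)\,d\nu(y).$$
If $\nu$ has an atom at $0$, its *excess* is $\int K\mathbb 1_{\{0\}}\,d\nu-\nu(0)$.

### B.1 One Scale

**Lemma 2.** *Let $\nu$ be finitely supported with $\nu(0)\ge3/4$, and let $k$ be a Laplacian kernel of any bandwidth. The excess is at least $\frac38\sum_x\nu(x)\,k(x,0)(1-k(x,0))$.*

*Proof.* The excess equals
$$\nu(0)\sum_x\nu(x)k(x,0)\Big(\frac1{Z(x)}-\frac1{Z(0)}\Big).$$
The triangle inequality gives $k(0,y)\ge k(x,0)k(x,y)$, so $k(0,y)-k(x,y)\ge-(1-k(x,0))$. Treating $y=0$ separately, we get $Z(0)-Z(x)\ge(\frac34-\frac14)(1-k(x,0))$. The claim follows because $Z\le1$. ∎

Let $R$ be a positive integer. An *$(R,p)$-seed* is a probability measure $\nu$ on $\mathbb Z^d$ with these properties:

- Its support has $\ell_1$ diameter at most $R$, every atom has mass at least $e^{-R}$, and $\nu(0)=p>0$.
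- Its excess $b(u)$ under the kernel $e^{-u|x-y|}$ is at least $-R^{-3}$ for all $u\ge0$.
- $b(u_0)\ge1/100$ for some $u_0\in[1/R,1]$.

**Lemma 3.** *For $d=1$, there is an $(R,3/4)$-seed for every $R\ge2$. For all sufficiently large $d$, there is a seed with $R=2d^2$ and $p=104\sqrt d\,(4/5)^d$.*

*Proof.* For $d=1$, take $\frac34\delta_0+\frac14\delta_1$ and $u_0=1$, and apply Lemma 2.

For large $d$, let $V$ have law $(4/5)^de^{-|v|/2}\,d\sigma_{1/2}(v)$. Its coordinates are i.i.d. with law $\frac25\delta_0+\frac3{10}e^{-|u|}du$. Thus $|V|$ has mean $3d/5$ and variance at most $d$. By Chebyshev's inequality and pigeonholing, some shell $\{\ell\le|v|\le\ell+1\}$ with $1\le\ell\le d-2$ has probability at least $1/(7\sqrt d)$.

Let $\nu'$ be the law of $V$ conditioned on this shell. For $x$ in the shell, (G) gives
$$\int e^{-|x-v|}\,d\nu'(v)\le7\sqrt d\,(4/5)^de^{-\ell/2}e^{-|x|/2}\le7\sqrt{ed}\,(4/5)^de^{-|x|}.$$

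Multiply each point by $d$ and round it to $\mathbb Z^d$. Rounding moves a point by at most $d/2$. The resulting points satisfy $0<|x|\le d^2$, so there are at most $Q=(2d^2+1)^d$ of them. Delete those of mass below $1/(2Q)$ and renormalize, which at most doubles each mass. Every atom $x$ of the new measure $\nu''$ satisfies
$$\sum_y\nu''(y)e^{-|x-y|/d}\le14e^2\sqrt d\,(4/5)^de^{-|x|/d}\le p\,e^{-|x|/d}.$$

Set $\nu=p\delta_0+(1-p)\nu''$ and $u_0=1/d$. Every nonzero atom gives at least half of its kernel weight to $0$, so $b(u_0)\ge(1-p)/2-p$. Also $b\ge-p$ everywhere, and all masses are at least $\min\{p,1/(4Q)\}$. The seed conditions follow for large $d$. ∎

### B.2 Many Scales

Fix a seed with $R\ge R_0$, where $R_0$ is a large absolute integer. Put
$$\lambda=e^{-12R},\qquad M=2400R^2.$$
Let $J\ge2$ and $0<a\le1/8$ satisfy $a^2pJ\le1/32$. The *cascade* is the law of $W=\sum_{j=1}^J\lambda^j\xi_j$, where the digits $\xi_j$ are i.i.d. from the seed.

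A *depth-$i$ cell* consists of the points with given first $i$ digits. Its diameter is at most $2R\lambda^{i+1}$. Two points whose digits first differ at position $i$ are at distance at least $\lambda^i/2$. In particular, $W$ determines its digits.

Define a stopped martingale by $g_0=1/2$ and
$$g_j=g_{j-1}+aI_j\big(\mathbb 1[\xi_j=0]-p\big),\qquad I_j=\mathbb 1\big[|g_{j-1}-\tfrac12|\le\tfrac14\big].$$
Then $g=g_J$ takes values in $[1/8,7/8]$ and has mean $1/2$. Each $g_j$ has variance at most $a^2pJ$, so Chebyshev's inequality gives $\theta_j:=\mathbb EI_j\ge1/2$.

Let $\beta(u)=\mathbb E[Kg(W)]-1/2$ be the bias of the cascade under the kernel $e^{-u|w-w'|}$.

**Lemma 4.** *We have $|\beta(u)|\le2a$ for $0\le u\le\lambda^{-J}$. For $\lambda^{-2}\le u\le\lambda^{-J}$,*
$$\frac1M\sum_{m=1}^M\beta(u\lambda^{m/M})\ge\frac a{800M}.$$

*Proof.* We first show that if $1\le j\le J$ and $v=u\lambda^j\in[\lambda^{1/2},\lambda^{-1/2}]$, then
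$$|\beta(u)-a\theta_jb(v)|\le aR^{-3}.\tag{1}$$
Given $W$, draw $W'$ from the cascade reweighted by the kernel at $W$. Then $\beta(u)=\mathbb Eg(W')-1/2$.

**Step 1: finer levels.** The increment $g_i-g_{i-1}$ is bounded by $a$ and has mean zero on each depth-$(i-1)$ cell. By Lemma 1,
$$|\mathbb E(g-g_j)(W')|\le\sum_{i>j}2aRu\lambda^i\le4aR\lambda^{1/2}.$$
The same calculation with $j=0$ gives $|\beta(u)|\le a$ for $u\le\lambda^{-1/2}$.

**Step 2: coarser levels.** Let $F_i$ be the event that the digits of $W$ and $W'$ first differ at position $i$. The depth-$(i-1)$ cell of $W$ has at most $e^R$ times the mass of its depth-$i$ cell. Hence
$$\Pr[F_i\mid W]\le e^R\,\frac{e^{-u\lambda^i/2}}{e^{-2Ru\lambda^{i+1}}}\le e^{R-u\lambda^i/4}.$$
For $i=j-l$ with $l\ge1$, we have $u\lambda^i\ge e^{6Rl}$, so this probability is at most $\lambda^l$.

Let $W''$ have the law of $W'$ conditioned to lie in the depth-$(j-1)$ cell of $W$. Couple them so that $W''=W'$ whenever $W'$ lies in that cell. On $F_{j-l}$, they share their first $j-l-1$ digits. Therefore
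$$|\mathbb Eg_j(W')-\mathbb Eg_j(W'')|\le\sum_{l\ge1}2a(l+1)\lambda^l\le5a\lambda .$$

**Step 3: level $j$.** The points $W$ and $W''$ have the same $g_{j-1}$ and $I_j$. Given $W$, the $j$th digit of $W''$ equals $y$ with probability proportional to $\nu(y)e^{-v|\xi_j-y|}$, up to a factor $e^{\pm2R\lambda^{1/2}}$ in each weight. Since $\xi_j$ is independent of $I_j$, (P) gives
$$\big|\mathbb Eg_j(W'')-\tfrac12-a\theta_jb(v)\big|\le2aR\lambda^{1/2}.$$
Adding the three errors proves (1). Together with Step 1, this also proves $|\beta(u)|\le2a$.

**Step 4: averaging.** Let $\lambda^{-2}\le u\le\lambda^{-J}$. For each $m$, there is a level $j\in[1,J]$ with $v_m=u\lambda^{m/M+j}\in[\lambda^{1/2},\lambda^{-1/2})$. The numbers $\log v_m$ form a grid of spacing $1/(200R)$ in $[-6R,6R)$. So some $v_m$ is within $1/(200R)$ of $u_0$.

By (P), $b$ is $R$-Lipschitz, so $b(v_m)\ge1/200$ for this $m$. For every other $m$, we have $b(v_m)\ge-R^{-3}$. By (1), the average is at least $a\big(\frac1{400M}-2R^{-3}\big)\ge\frac a{800M}$. ∎

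### B.3 The Instance

We treat two cases:

- $d=1$, using the first seed of Lemma 3 with $R=R_0$.
- $d\ge d_0$ and $\log n\ge8d^2$, using the second seed. Here $d_0$ is a large absolute constant.

These cases suffice. The diagonal map $z\mapsto z\mathbf 1$ is an isometry for $\|\cdot\|$, so the first case gives a bound of $c/\sqrt{\log n}$ in every dimension. That is at least $c'd^{-6}r(n,d)$ whenever $d<d_0$ or $\log n<8d^2$.

In both cases, $d\le R\le\frac14\log n$ once $n\ge n_0$. Set
$$J=\Big\lfloor\frac{\log n}{2R}\Big\rfloor,\qquad a=c_0\min\Big\{\frac1R,\frac1{\sqrt{p\log n}}\Big\},\qquad\varepsilon=\frac aM,\qquad\rho=(\log n)^{-8},$$
$$t_0=\rho^{-1/2},\qquad t_1=\lambda^{-2}/\rho,\qquad t_2=\lambda^{-J}/\rho,\qquad L=\lceil\log_2t_1\rceil,$$
where $c_0$ is a small absolute constant. The hypotheses of B.2 hold, and $n^3\le\lambda^{-J}\le n^6$. Also
$$\varepsilon\ge c\,d^{-6}r(n,d)\qquad\text{and}\qquad\varepsilon\ge c(\log n)^{-3}.$$
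In particular, $\sqrt\rho=o(\varepsilon)$. All $o(\cdot)$ terms are taken as $n\to\infty$, uniformly in $d$ and $t$.

We also have $aL\le Cc_0$, with $C$ independent of $c_0$. Since $L\le C(R+\log\log n)$, this is immediate if $\log\log n\le2R$. Otherwise $p\ge e^{-R}\ge(\log n)^{-1/2}$, so $a\le c_0(\log n)^{-1/4}$, and it follows again.

Let $\phi$ be the identity, and identify $z\in[0,1]$ with $z\mathbf 1$. The distribution has the following components.

| Component | Location | Mass | $\eta$ |
|---|---|---|---|
| Hub | $0$ | $3/4$ | $1$ |
| Bridge atoms, $2\le i\le L+1$ | $2^{-i}$ | $1/(12L)$ each | $1/2$ |
| Cascades, $1\le m\le M$ | $z_m+d\rho\lambda^{m/M}W$, where $z_m=\frac13+\frac m{6M}$ | $1/(12M)$ each | $g(W)$ |
| Segment | uniform on $[1-\rho,1]$ | $1/12$ | $1/2$ |

Take $f\equiv1$ and $\Pr[Y=1\mid X]=\eta(X)$. Take $\hat p\equiv\mathbb E\eta=7/8$, so that $\mathrm{ECE}(\hat p)=0$.

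The *site* $\pi(x)$ of a point $x$ is $z_m$ on cascade $m$, is $1$ on the segment, and is $x$ itself otherwise. Every coordinate of a point is within $\rho$ of its site, so the support lies in $[0,1]^d$. Each cascade and the segment have diameter at most $\rho$.

The *core* consists of the hub and the bridge atoms. The *skeleton* is the law of $\pi(X)$. Its accuracy is $1$ at the hub and $1/2$ at every other site.

For $1\le t\le t_1$, some bridge atom $z$ has $tz\in[1/4,1/2]$. For the skeleton, and for the core normalized to mass one, the population bias $\int(K\eta-\eta)$ is half the excess. So by Lemma 2, for $c_0$ small enough, both measures satisfy
$$\text{bias}\ge0\ \text{ for all }t,\qquad\text{bias}\ge c/L\ge a\ \text{ for }1\le t\le t_1.\tag{2}$$

The next lemma converts global errors into local ones.

**Lemma 5.** *On this instance, let $q:\mathcal X\to[0,1]$ and $\delta=\mathrm{MLCE}(q)+2\rho$. Then $\mathrm{ECE}(q)\le\frac32\delta$ and $|\mathbb E[(q-\eta)\mathbb 1_{\rm segment}]|\le3\delta$.*

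*Proof.* Fix a bin $B$ and let $P_B=\Pr[q(X)\in B]$. Let $S$ be the set of sites $y$ with $\Pr[\pi(X)=y,\ q(X)\in B]>0$. Define
$$h_y=\mathbb E\big[(q-\eta)\mathbb 1[\pi(X)=y,\ q(X)\in B]\big],\qquad U(z)=\sum_{y\in S}e^{-|z-y|}h_y\quad(z\in\mathbb R).$$

For $z\in S$, evaluate the LCE at a point with site $z$ and confidence in $B$. Moving both arguments of $k_1$ to their sites changes it by at most $2\rho$. This gives $|U(z)|\le\delta P_B$.

Off $S$ we have $U''=U$, so $U$ has no positive local maximum or negative local minimum there. Since $U$ vanishes at infinity, $|U|\le\delta P_B$ on all of $\mathbb R$.

All sites other than $1$ lie in $[0,1/2]$. Direct calculation therefore gives
$$2\sum_yh_y=U(0)+U(1)+\int_0^1U,\qquad(1-e^{-1})h_1=U(1)-e^{-1/2}U(1/2).$$
So $|\sum_yh_y|\le\frac32\delta P_B$ and $|h_1|\le3\delta P_B$. Sum over the bins. ∎

### B.4 The Sample

Rescale the segment to $[0,1]$. Let $\tilde q_u$ be LoRe with kernel $e^{-u|x-x'|}$, computed only from the samples in the segment. The original inverse bandwidth $t$ corresponds to $u=t\rho$.

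**Lemma 6.** *With probability $1-o(1)$, the following hold.*

*(a) For each atom of the instance, and for the segment as a whole, the numbers of samples with $A=0$ and with $A=1$ are within a factor $e^{\pm n^{-1/8}}$ of their expectations.*

*(b) $|\int_0^1\tilde q_u-\frac12|\le n^{-1/8}$ for all $0\le u\le n^6$.*

*(c) On a subset of $[0,1]$ of length at least $1/3$, we have $\tilde q_u\le1/n$ for all $u\ge n^3$.*

*Proof.* (a) Since $e^{-RJ}\ge n^{-1/2}$, every nonzero expected count is at least $\sqrt n/(\log n)^C$. There are at most $n$ such counts. Apply Chernoff's bound and a union bound.

(b) Split $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. With probability $1-o(1)$, each contains at least $\sqrt n/20$ samples. Condition on such locations.

If $|x-X_i|\ge n^{-1/2}$, every sample in the interval of $x$ is at least as close to $x$ as $X_i$ is. The normalized weight of $X_i$ at $x$ is then at most $20n^{-1/2}$. Hence
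$$\int_0^1\tilde q_u=\sum_i\bar w_iA_i,\qquad\sum_i\bar w_i=1,\qquad0\le\bar w_i\le22n^{-1/2}.$$
The $A_i$ are independent fair bits. By Hoeffding's inequality, a deviation of $n^{-1/8}/2$ has probability at most $2e^{-n^{1/4}/44}$. Take a union bound over a grid of spacing $1/n$ in $[0,n^6]$, and use (P) between grid points.

(c) Nearest-neighbor weights obey the same bound. So with probability $1-o(1)$, the nearest sample has $A=0$ on a set of length $1/2-o(1)$.

Call $x$ ambiguous if its distances to some two samples differ by less than $n^{-5/2}$. By a union bound over pairs, the ambiguous set has expected length at most $2n^{-1/2}$. Its length is thus $o(1)$ with probability $1-o(1)$. At an unambiguous point, for $u\ge n^3$, the samples other than the nearest have total weight at most $ne^{-\sqrt n}\le1/n$. ∎

### B.5 All Bandwidths

Assume the event of Lemma 6, and write $\mathrm{Bias}(t)=\mathbb E_X[\hat q_t(X)-\eta(X)]$.

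**Step 1: $0\le t\le t_0$.** Moving the query and the samples to their sites changes each weight by a factor $e^{\pm2\sqrt\rho}$. By (P) and Lemma 6(a), $\hat q_t(x)$ is within $o(\varepsilon)$ of the skeleton's population kernel average at $\pi(x)$.

For $1\le t\le t_0$, (2) gives $\mathrm{Bias}(t)\ge a-o(\varepsilon)$. For $t\le1$, the hub has normalized weight at least $3/(4e)$ at site $1$, so
$$\mathbb E_X[(\hat q_t-\eta)\mathbb 1_{\rm segment}]\ge\frac1{12}\cdot\frac3{8e}-o(1)\ge\frac1{100}.\tag{3}$$

**Step 2: separation for $t\ge t_0$.** Divide the support into parts: the core, the $M$ cascades, and the segment. Each point has a sample from its own part within distance $\rho$. All other parts are at distance at least $1/(6M)-2\rho$. Since $M\le150\log^2n$, the samples in other parts have total normalized weight at most
$$n\exp\big(-t(\tfrac1{6M}-3\rho)\big)\le ne^{-c\log^2n}=o(\varepsilon).$$
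Up to this error, LoRe acts separately on each part.

**Step 3: $t_0\le t\le t_2$.** Apply Lemma 6(a) and (P) to the core and the cascades, and Lemma 6(b) to the segment. This gives
$$\mathrm{Bias}(t)=\frac56\,(\text{population bias of the core})+\frac1{12M}\sum_{m=1}^M\beta(t\rho\lambda^{m/M})+o(\varepsilon).$$
By (2) and Lemma 4, the right side is at least $\frac56a-\frac16a-o(\varepsilon)$ for $t\le t_1$. For $t_1\le t\le t_2$, it is at least $\varepsilon/9600-o(\varepsilon)$. Together with Step 1,
$$\mathrm{Bias}(t)\ge c\,\varepsilon\qquad\text{for all }1\le t\le t_2.\tag{4}$$
Since $t_2\ge n^3$, this proves part 3. Since $\mathrm{ECE}(\hat q_t)\ge\mathrm{Bias}(t)$, it also proves part 2 for $t\le t_2$.

**Step 4: $t\ge t_2$.** By Step 2 and Lemma 6(c), $\hat q_t\le1/30$ on a subset of the segment of probability at least $1/36$. If $\mathbb E_X|q'-\hat q_t|\le D$, Markov's inequality shows that $q'<1/15$ on a subset of the segment of probability at least $1/36-30D$.

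Because $\eta\ge1/8$ everywhere, $\eta-q'$ is positive throughout the lowest bin of $q'$. On the segment it exceeds $2/5$ in that bin. Hence
$$\mathrm{ECE}(q')\ge\tfrac25\big(\tfrac1{36}-30D\big).\tag{5}$$
Taking $q'=\hat q_t$ and $D=0$ completes part 2.

**Step 5: the dLCE.** Fix any $q'$, and let $D=\mathbb E_X|q'-\hat q_t|+\mathrm{MLCE}(q')$. Combining Lemma 5 with (3), (4) and (5) gives, respectively,
$$\begin{aligned}
\tfrac1{100}&\le D+3(D+2\rho)&&\text{if }t\le1,\\
c\,\varepsilon&\le D+\tfrac32(D+2\rho)&&\text{if }1\le t\le t_2,\\
\tfrac25\big(\tfrac1{36}-30D\big)&\le\tfrac32(D+2\rho)&&\text{if }t\ge t_2.
\end{aligned}$$
Since $\rho=o(\varepsilon)$, each case gives $D\ge c\,\varepsilon$. This proves part 1. ∎

## Appendix C: Proof of Theorem 2

### C.1 Bounding Influence

We need a bound of the kind used by Stone (1977). It follows from a standard Schur-test argument.

**Lemma 7.** *Let $\mu$ be a nonzero, finite, compactly supported measure on $\mathbb R^d$. Let $k$ be a Laplacian kernel with $t>0$, and let $Z(x)=\int k(x,\cdot)\,d\mu$. For every $y$ and $0<s\le1$,*
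$$\int\frac{k(x,y)^{2s}}{Z(x)}\,d\mu(x)\le\Big(\frac{s+1/s}2\Big)^d.$$

*Proof.* Translate and rescale so that $y=0$ and $k(x,x')=e^{-|x-x'|}$. This kernel is positive definite, so the form $\langle\tau,\tau'\rangle=\iint k\,d\tau\,d\tau'$ obeys Cauchy–Schwarz.

Call the integral $I$. It is finite by compactness. Put $w(x)=e^{-s|x|}/Z(x)$ and $d\tau=w\,d\mu$. By (G),
$$\langle\tau,\sigma_s\rangle=I,\qquad\langle\sigma_s,\sigma_s\rangle=\Big(\frac{s+1/s}2\Big)^d.$$
The inequality $2w(x)w(x')\le w(x)^2+w(x')^2$ gives $\langle\tau,\tau\rangle\le\int w^2Z\,d\mu=I$. Therefore $I^2\le I\,\langle\sigma_s,\sigma_s\rangle$. ∎

### C.2 The Proof

Put $\Lambda=(5/4)^d$. If $n<4^d$, the theorem follows from $\mathrm{dLCE}\le1$. Assume $n\ge4^d$, so that $H\ge(\log_2n)/(4d)$ and $2^{Hd}\le\sqrt n$.

Let $K_j$ be the population kernel average with $t=2^j$, taken within each bin of $\hat p$, and let $Z_j$ be its denominator. Given $X$, draw $X'$ with the weights of $K_j$ at $X$.

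Apply Lemma 7 to the feature measure of each bin. With $s=1/2$, it shows that the law of $X'$ has density at most $\Lambda$ with respect to the law of $X$. With $s=1/4$, it gives $\mathbb E\,k_t(X,X')^{-1/2}\le(17/8)^d$. By Jensen's inequality,
$$\mathbb E\|\phi(X)-\phi(X')\|\le2d\,2^{-j}.\tag{6}$$

**Step 1: a locally calibrated martingale.** Draw $\omega$ uniformly from $[0,1]^d$, independently of everything else. For $i\ge0$, partition the inputs by their bin of $\hat p$ and their cube in the grid $\omega+2^{-i}\mathbb Z^d$. These partitions are nested.

Let $\eta_i$ be the average of $\eta$ on each cell. As in Proposition 1, Lemma 1 gives $\mathrm{MLCE}(\eta_i)\le2^{-i}$. Put
$$\Delta_0=\eta_0,\qquad\Delta_i=\eta_i-\eta_{i-1},\qquad\delta_i^2=\mathbb E_{\omega,X}\,\Delta_i(X)^2.$$
Orthogonality gives $\sum_i\delta_i^2\le1$.

**Step 2: comparison with the kernel average.** By Lemma 1, $K_j(\eta-\eta_i)\to0$ uniformly as $i\to\infty$. Thus
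$$K_j\eta-\eta_j=\sum_{i>j}K_j\Delta_i+\sum_{i\le j}(K_j\Delta_i-\Delta_i).$$
For $i>j$, Lemma 1 and the density bound give
$$\mathbb E|K_j\Delta_i(X)|\le2^{j-i+1}\,\mathbb E|\Delta_i(X')|\le2^{j-i+1}\sqrt\Lambda\,\delta_i .$$

For $i\le j$, the level-$i$ grid separates two features $z,z'$ with probability at most $2^id\|z-z'\|$. By (6), it separates $X$ and $X'$ with probability at most $2d^22^{i-j}$. When it does not, $\Delta_i(X')=\Delta_i(X)$. By Cauchy–Schwarz,
$$\mathbb E|K_j\Delta_i(X)-\Delta_i(X)|\le(\sqrt\Lambda+1)\,\delta_i\sqrt{2d^22^{i-j}}.$$

Combining the two ranges,
$$e_j:=\mathbb E|K_j\eta(X)-\eta_j(X)|\le3d\sqrt\Lambda\sum_i2^{-|i-j|/2}\delta_i .$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}\le6$, Young's convolution inequality gives $(\sum_je_j^2)^{1/2}\le18d\sqrt\Lambda$. The average of $e_1,\dots,e_H$ is therefore at most $18d\sqrt{\Lambda/H}$.

**Step 3: sampling error.** Cut $[0,1]^d$ into $2^{jd}$ equal cubes. Then $Z_j(x)$ is at least $1/e$ times the probability of sharing the cube and the bin of $x$. Hence $\mathbb E[1/Z_j(X)]\le15e\,2^{jd}$. By (S) and Jensen's inequality, for $j\le H$,
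$$\mathbb E|\hat q_{2^j}(X)-K_j\eta(X)|\le2\sqrt{15e\,2^{jd}/n}\le13n^{-1/4}.$$

Finally, take $q'=\eta_j$ in the definition of the dLCE, and average over $\omega$ and $j$:
$$\mathbb E\,\mathrm{dLCE}(\hat q_{2^j})\le18d\sqrt{\Lambda/H}+\frac1H+13n^{-1/4}\le C\,d^{3/2}\sqrt{\Lambda/\log n}.$$
Together with $\mathrm{dLCE}\le1$, this proves the theorem. ∎
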